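# A SHORT PROOF OF EXACT AND STABLE RECOVERY OF SPARSE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Pilanci and Arikan that a sparse structured perturbation of a Least Squares problem is recovered by $\ell_1$ minimization: exactly if the solution of the system is known, and stably otherwise. The original argument invokes recovery theorems of Candès and of Herman and Strohmer. Ours invokes no recovery theorem. It needs no decomposition of the error into a family of sparse vectors, and no isometry estimate for the perturbed dictionary. It also gives more. The stability condition $\delta_{2k}<\sqrt2/(1+2k\nu)^2-1$, where $\nu$ measures the dictionary error, is relaxed to $\delta_{2k}<1/\sqrt2$. Under the original condition the stability constant is less than $8.13$.

***Index Terms*—** Compressed Sensing, Structured Perturbations, Least Squares, Restricted Isometry Property, Basis Pursuit

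## I. INTRODUCTION

Many estimation tasks in signal processing lead to an overdetermined linear system whose data are corrupted. If only the right-hand side is corrupted and the corruption is sparse, linear programming can remove it completely for suitable matrices [1]. If the matrix is corrupted as well, the classical remedy is Total Least Squares [2]. Pilanci and Arikan [3] showed that sparsity helps in this case too. They regard the residual of the system as a sparse combination of the columns of a dictionary which depends on the true solution $\mathbf x_0$. They obtain exact recovery when $\mathbf x_0$ is known [3, Theorem 2.1]. Their main result is stable recovery when $\mathbf x_0$ is replaced by its Least Squares estimate [3, Theorem 2.4].

Both proofs in [3] are reductions. The first appeals to the theorem of Candès [4]. The second appeals to the theorem of Herman and Strohmer [5], which bounds the isometry constants of a perturbed dictionary and then repeats the argument of [4]. For an unperturbed dictionary, Cai and Zhang [6] later reached the sharp condition $\delta_{2k}<1/\sqrt2$ by representing points of a polytope as convex combinations of sparse vectors.

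In the next section we prove both results of [3] from the definitions. The main step is a direct proof of the inequality of [6] for sparse vectors, in which one set of at most $2k$ coordinates replaces the whole decomposition. We then bound the dictionary error through the $\ell_1$ norm of the minimizer, as Rosenbaum and Tsybakov [7] did for a different estimator.

## II. ELEMENTARY SPARSE PERTURBATION THEORY

Let $\mathbf A_0\mathbf x_0=\mathbf y_0$ with $\mathbf A_0\in\mathbb R^{m\times n}$. As in [3], we observe

$$\mathbf A=\mathbf A_0+\sum_{i=1}^N\mathbf A_ip_i,\qquad \mathbf y=\mathbf y_0+\sum_{i=1}^N\mathbf y_ip_i. \tag{1}$$

The $\mathbf A_i$ and $\mathbf y_i$ are known. The unknown $\mathbf p$ is $k$-sparse, i.e., it has at most $k$ nonzero entries, where $1\le k\le N$. For a candidate $\mathbf q\in\mathbb R^N$, write $\mathbf A(\mathbf q)\triangleq\mathbf A-\sum_i\mathbf A_iq_i$ and $\mathbf y(\mathbf q)\triangleq\mathbf y-\sum_i\mathbf y_iq_i$. The dictionary is

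$$\mathbf\Phi\triangleq\big[\mathbf A_1\mathbf x_0-\mathbf y_1\,\big|\cdots\big|\,\mathbf A_N\mathbf x_0-\mathbf y_N\big].$$

Substituting (1) gives

$$\mathbf A(\mathbf q)\mathbf x_0-\mathbf y(\mathbf q)=\mathbf\Phi(\mathbf p-\mathbf q). \tag{2}$$

In particular, the residual $\mathbf r\triangleq\mathbf A\mathbf x_0-\mathbf y$ equals $\mathbf\Phi\mathbf p$. We write $\mathbf v_S$ for the vector that agrees with $\mathbf v$ on the index set $S$ and vanishes elsewhere.

*Definition 1:* The restricted isometry constant (RIC) $\delta_s$ of $\mathbf\Phi$ is the least nonnegative number for which every $s$-sparse $\mathbf v$ obeys

$$\big|\,\|\mathbf\Phi\mathbf v\|_2^2-\|\mathbf v\|_2^2\,\big|\le\delta_s\|\mathbf v\|_2^2. \tag{3}$$

Since $\mathbf I-\mathbf\Phi^T\mathbf\Phi$ is symmetric, (3) says that its principal submatrices of order at most $s$ have spectral norm at most $\delta_s$. We abbreviate $\delta\triangleq\delta_{2k}$ and note that $\delta_k\le\delta$.

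**Case I: $\mathbf x_0$ is known.** Here $\mathbf\Phi$ is available. We begin with the inequality that serves both cases.

*Lemma 2.1:* Let $\delta<1/\sqrt2$. If $\mathbf p$ is $k$-sparse and $\|\mathbf p+\mathbf h\|_1\le\|\mathbf p\|_1$, then

$$\|\mathbf h\|_2\le\frac{\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\,\|\mathbf\Phi\mathbf h\|_2. \tag{4}$$

*Proof:* Let $S$ index $k$ entries of $\mathbf h$ of largest magnitude, and put $\alpha\triangleq\|\mathbf h_S\|_2/\sqrt k$. If $J$ is the support of $\mathbf p$, the hypothesis and the triangle inequality give $\|\mathbf p\|_1\ge\|\mathbf p\|_1-\|\mathbf h_J\|_1+\|\mathbf h_{J^c}\|_1$. Hence $\|\mathbf h_{S^c}\|_1\le\|\mathbf h_{J^c}\|_1\le\|\mathbf h_J\|_1\le\|\mathbf h_S\|_1$. By Cauchy–Schwarz and the choice of $S$,

$$\|\mathbf h_{S^c}\|_1\le k\alpha,\qquad\|\mathbf h_{S^c}\|_\infty\le\alpha. \tag{5}$$

Now set

$$\mathbf g\triangleq(\mathbf I-\mathbf\Phi^T\mathbf\Phi)\,\mathbf h_S .$$

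Let $T\subseteq S^c$ index $k$ entries of $\mathbf g$ of largest magnitude outside $S$, and let $\tau\triangleq\min_{i\in T}|g_i|$. (If $|S^c|<k$, take $T=S^c$ and $\tau=0$.) We have $|g_i|\ge\tau$ on $T$ and $|g_i|\le\tau$ on $S^c\setminus T$, so (5) gives

$$\begin{aligned}\sum_{i\notin S}|g_i||h_i|&\le\tau\sum_{i\notin S}|h_i|+\sum_{i\in T}(|g_i|-\tau)|h_i|\\&\le\tau k\alpha+\alpha\sum_{i\in T}(|g_i|-\tau)=\alpha\sum_{i\in T}|g_i|.\end{aligned} \tag{6}$$

The principal submatrix of $\mathbf I-\mathbf\Phi^T\mathbf\Phi$ on $S\cup T$ has order at most $2k$ and maps $\mathbf h_S$ to $\mathbf g_{S\cup T}$. Thus $\|\mathbf g_{S\cup T}\|_2\le\delta\|\mathbf h_S\|_2$. By (6) and Cauchy–Schwarz,

$$\begin{aligned}|\langle\mathbf g,\mathbf h\rangle|&\le\sum_{i\in S}|g_i||h_i|+\alpha\sum_{i\in T}|g_i|\\&\le\|\mathbf g_{S\cup T}\|_2\sqrt{\|\mathbf h_S\|_2^2+k\alpha^2}\;\le\;\sqrt2\,\delta\,\|\mathbf h_S\|_2^2.\end{aligned} \tag{7}$$

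The definition of $\mathbf g$, together with (7) and (3), yields

$$\begin{aligned}\|\mathbf h_S\|_2^2&=\langle\mathbf g,\mathbf h\rangle+\langle\mathbf\Phi\mathbf h_S,\mathbf\Phi\mathbf h\rangle\\&\le\sqrt2\,\delta\,\|\mathbf h_S\|_2^2+\sqrt{1+\delta}\,\|\mathbf h_S\|_2\|\mathbf\Phi\mathbf h\|_2.\end{aligned} \tag{8}$$

Therefore $(1-\sqrt2\,\delta)\|\mathbf h_S\|_2\le\sqrt{1+\delta}\,\|\mathbf\Phi\mathbf h\|_2$. Finally, (5) gives $\|\mathbf h_{S^c}\|_2^2\le k\alpha^2=\|\mathbf h_S\|_2^2$, so $\|\mathbf h\|_2\le\sqrt2\,\|\mathbf h_S\|_2$ and (4) follows. ■

*Theorem 2.2:* (Exact Recovery) If $\delta<1/\sqrt2$, then $\mathbf p$ is the unique solution of

$$\min\|\mathbf q\|_1\quad\text{s.t.}\quad\mathbf A(\mathbf q)\mathbf x_0=\mathbf y(\mathbf q). \tag{9}$$

Consequently $\mathbf A_0=\mathbf A(\mathbf p)$ is recovered exactly.

*Proof:* By (2), the constraint reads $\mathbf\Phi(\mathbf q-\mathbf p)=\mathbf 0$, so $\mathbf p$ is feasible. If $\mathbf q$ is feasible and $\|\mathbf q\|_1\le\|\mathbf p\|_1$, then (4) with $\mathbf h=\mathbf q-\mathbf p$ gives $\mathbf q=\mathbf p$. ■

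This contains [3, Theorem 2.1], which assumes $\delta<\sqrt2-1$.

*Remark 1:* The threshold and the constant in (4) are those of Cai and Zhang [6, Theorem 2.1]. Several ingredients of the proof also have precedents. The bounds (5) and the pairing in (8) are standard [4], [6]. Inequality (6) is the familiar fractional knapsack bound, and it is a dual form of the polytope lemma of [6]. Restricting $\mathbf I-\mathbf\Phi^T\mathbf\Phi$ to a union of supports is the device behind Foucart's analysis of iterative hard thresholding [8]. Andersson and Strömberg [9] also gain by estimating its diagonal and off-diagonal blocks jointly. Our contribution is to choose $T$ from the entries of $\mathbf g$ instead of those of $\mathbf h$, so that one submatrix controls all of $\langle\mathbf g,\mathbf h\rangle$.

**Case II: $\mathbf x_0$ is not known.** The estimator of [3] replaces $\mathbf x_0$ by $\hat{\mathbf x}\triangleq\mathbf A^\dagger\mathbf y$. Put $\mathbf d\triangleq\hat{\mathbf x}-\mathbf x_0$ and

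$$\nu\triangleq\frac{\max_i\|\mathbf A_i\mathbf d\|_2}{\min_j\|\mathbf A_j\mathbf x_0-\mathbf y_j\|_2},\qquad\kappa\triangleq\sqrt{\frac{1+\delta_k}{1-\delta_k}},\qquad\epsilon\triangleq k\nu\kappa\|\mathbf r\|_2+\|\mathbf A\mathbf d\|_2. \tag{10}$$

The denominators are positive when $\delta<1$. The number $\epsilon$ is the tolerance in equation (12) of [3]. That equation has a stray factor $\mathbf y$ inside $\|\mathbf A\mathbf d\|_2$, which makes the product undefined. We use the expression that appears in the proof given there.

*Theorem 2.3:* (Stable Recovery) If $\delta<1/\sqrt2$, then the program

$$\min\|\mathbf q\|_1\quad\text{s.t.}\quad\|\mathbf A(\mathbf q)\hat{\mathbf x}-\mathbf y(\mathbf q)\|_2\le\epsilon \tag{11}$$

has a solution, and every solution $\mathbf p^*$ satisfies

$$\|\mathbf p^*-\mathbf p\|_2\le C\epsilon,\qquad C\triangleq\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}. \tag{12}$$

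*Proof:* By (2),

$$\mathbf A(\mathbf q)\hat{\mathbf x}-\mathbf y(\mathbf q)=\mathbf\Phi(\mathbf p-\mathbf q)+\mathbf A(\mathbf q)\mathbf d. \tag{13}$$

The columns of $\mathbf\Phi$ have norm at most $\sqrt{1+\delta_k}$, so $\max_i\|\mathbf A_i\mathbf d\|_2\le\nu\sqrt{1+\delta_k}$. Since $\mathbf r=\mathbf\Phi\mathbf p$, we also have $\|\mathbf p\|_1\le\sqrt k\,\|\mathbf p\|_2\le\sqrt k\,\|\mathbf r\|_2/\sqrt{1-\delta_k}$. Hence, whenever $\|\mathbf q\|_1\le\|\mathbf p\|_1$,

$$\begin{aligned}\|\mathbf A(\mathbf q)\mathbf d\|_2&\le\|\mathbf A\mathbf d\|_2+\|\mathbf q\|_1\max_i\|\mathbf A_i\mathbf d\|_2\\&\le\|\mathbf A\mathbf d\|_2+\sqrt k\,\nu\kappa\|\mathbf r\|_2\le\epsilon.\end{aligned} \tag{14}$$

Taking $\mathbf q=\mathbf p$ in (13) and (14) shows that $\mathbf p$ is feasible. The feasible set is closed, so a minimizer exists, and every minimizer satisfies $\|\mathbf p^*\|_1\le\|\mathbf p\|_1$. We may therefore take $\mathbf q=\mathbf p^*$ in (13) and (14), which gives $\|\mathbf\Phi(\mathbf p^*-\mathbf p)\|_2\le2\epsilon$. Now apply (4) with $\mathbf h=\mathbf p^*-\mathbf p$. ■

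The main theorem of [3] is a special case, including its assertions that $C$ is small and that the error is of the order of the residual.

*Corollary 2.4:* (Theorem 2.4 of [3]) If

$$\delta<\frac{\sqrt2}{(1+2k\nu)^2}-1, \tag{15}$$

then every solution of (11) satisfies $\|\mathbf p^*-\mathbf p\|_2\le8.13\,\epsilon\le9.4\,\|\mathbf r\|_2$.

*Proof:* Condition (15) forces $\delta<\sqrt2-1$ and $k\nu<(2^{1/4}-1)/2<0.095$. So Theorem 2.3 applies, with $C<2^{7/4}(1+\sqrt2)<8.13$ and $\kappa<(1+\sqrt2)^{1/2}<1.56$. Moreover, $\mathbf A\mathbf d=-\mathbf A\mathbf A^\dagger\mathbf r$ and $\mathbf A\mathbf A^\dagger$ is an orthogonal projector, so $\|\mathbf A\mathbf d\|_2\le\|\mathbf r\|_2$. Thus $\epsilon\le1.15\,\|\mathbf r\|_2$. ■

*Remark 2:* Estimate (14) adapts the first step of the proof of [7, Theorem 1]. It uses only that $\mathbf q$ lies in an $\ell_1$ ball, so it applies to $\mathbf p^*$ even though $\mathbf p^*$ need not be sparse. This is why the RIC of the estimated dictionary never appears.

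*Remark 3:* The proof of Theorem 2.3 works for any estimate $\hat{\mathbf x}$, and for any tolerance $\epsilon\ge\sqrt k\,\nu\kappa\|\mathbf r\|_2+\|\mathbf A\mathbf d\|_2$. The assumption $k\le m$ of [3] is not used. The arguments also hold for complex data, with conjugate transposes in place of transposes.

## III. COMPARISON WITH EARLIER PROOFS

Nothing in this section is needed for the proofs above.

### III-A. Steps That Are Removed

Written out in full, the proof of stable recovery in [3] has three layers:

1. A bound on the relative spectral norm of the dictionary error over column submatrices [3, eq. (13)].
2. Bounds on the RIC of the perturbed dictionary and on the total noise [5, Theorem 1 and Lemma 3].
3. The argument of [4]. It sorts the error into blocks of size $k$, compares each block with its predecessor, proves a restricted orthogonality lemma, and sums the cross terms.

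Here (14) replaces the first two layers, and (6)–(7) replace the block argument.

The usual textbook shortening of the third layer assumes $\delta<1/3$; see for example [10, Theorem 15.7]. It therefore does not cover the range $\delta<\sqrt2-1$ needed for [3]. The proof in [9] reaches $4/\sqrt{41}$ by refining the block estimates. The proof in [6] reaches $1/\sqrt2$, but it constructs a convex decomposition by induction and inserts it into a quadratic identity with two tuned parameters. That decomposition is still used in recent work on sharp thresholds [11]. Lemma 2.1 obtains the same threshold and constant without the decomposition or the identity.

### III-B. Constants and Sharpness

The constant is left unspecified in [3]. The one supplied by [5, Theorem 2], with relative dictionary error $2k\nu$, is

$$C_1=\frac{4\sqrt{1+\hat\delta}}{1-(1+\sqrt2)\hat\delta},\qquad\hat\delta\triangleq(1+\delta)(1+2k\nu)^2-1.$$

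Since $\hat\delta\ge\delta$, we have $C\le C_1/\sqrt2$ throughout the range (15). At the boundary of that range $C_1$ tends to infinity, while $C$ stays below $8.13$.

The threshold $1/\sqrt2$ for recovering $\mathbf p$ cannot be replaced by a larger constant independent of $k$. For every $\gamma>0$ and $k\ge5/\gamma$, there is a matrix $\mathbf\Psi$ with $\delta_{2k}<1/\sqrt2+\gamma$ for which noiseless $\ell_1$ minimization fails to recover some $k$-sparse vector [6, Theorem 2.2]. Such examples originate in [12].

To embed $\mathbf\Psi=[\boldsymbol\psi_1|\cdots|\boldsymbol\psi_N]$ in the model (1), take $n=1$ and

$$\mathbf x_0=1,\qquad\mathbf A_0=\mathbf y_0=\begin{bmatrix}\mathbf 0\\1\end{bmatrix},\qquad\mathbf A_i=\mathbf 0,\qquad\mathbf y_i=-\begin{bmatrix}\boldsymbol\psi_i\\0\end{bmatrix}.$$

Then $\mathbf\Phi$ is $\mathbf\Psi$ with a zero row appended, $\hat{\mathbf x}=\mathbf x_0$ and $\epsilon=0$. Both (9) and (11) reduce to noiseless $\ell_1$ minimization for $\mathbf\Psi$, and so both fail for some $k$-sparse $\mathbf p$.

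## IV. CONCLUSION

We proved exact and stable recovery of sparse perturbations directly from the definition of the restricted isometry constant. One principal submatrix of $\mathbf I-\mathbf\Phi^T\mathbf\Phi$ controls the recovery error, and the triangle inequality accounts for not knowing $\mathbf x_0$. Both cases hold under the same condition $\delta_{2k}<1/\sqrt2$. The accuracy of the Least Squares estimate enters only through the tolerance $\epsilon$.
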